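# Fairness with Rare Groups: The Exact Generalization Rate of the Equalized-Odds Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lender that trains a model with a fairness penalty needs to know how well the sample penalty tracks its population value. Bell, Kakhbod, Nazemi, Stanton, and Wallace (2026) bound the uniform error of their equalized-odds penalty in terms of the smallest group-label cell. We determine the minimax error, up to constants, for every sample size, every vector of cell masses, and every model class satisfying a two-point nondegeneracy condition. It equals a Rademacher complexity with explicit weights. With $G$ equally likely groups and fixed model complexity, the earlier rate $\sqrt{G/n}$ improves to $n^{-1/2}+G/n$ for the sample penalty, and the optimal rate is $n^{-1/2}+\sqrt G/n$. For sparse additive models we evaluate the rate in closed form, including all logarithmic factors.

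JEL Classification: C13, C14, C45, G21

Keywords: Fairness, Equalized odds, Generalization, Minimax estimation, Additive models.

## 1 Introduction

Fair-lending review relies on disparities measured in finite samples. When the same sample is used to select a model, the measurement has to be accurate for all candidate models at once. This becomes difficult once race is crossed with sex, age, or location, because many of the resulting groups contain few applications.

Bell et al. (2026), henceforth BKNSW, train an additive network with a penalty equal to the cross-group variance of mean predictions, summed over the two labels. Their main statistical result, Proposition 3, bounds the uniform gap between the sample and population penalties by a multiple of

$$
\frac{K+\sqrt{\log(G/\delta)}}{\sqrt{np_{\min}}} \tag{1}
$$

with probability $1-\delta$. Here $K$ measures model complexity and $p_{\min}$ is the smallest group-label probability. A single rare cell makes (1) uninformative, although that cell has weight only $1/G$ in the penalty.

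We replace (1) by matching upper and lower bounds. First, we characterize the smallest uniform error that any estimator can achieve, for arbitrary cell masses (Proposition 1). This error can vanish even when most groups never appear in the sample.

Second, we find the worst-case error of the sample penalty itself (Proposition 2). It is the minimax error plus the reciprocal of the harmonic mean cell size. Relative to (1), the complexity term falls by a factor of order at least $\sqrt G$.

Third, we evaluate these rates for the additive class of BKNSW (Proposition 3). The calculation also shows that (1) needs a correction: general Lipschitz interactions cost a factor $\sqrt{\log n}$ that no estimator avoids.

### Relation to the literature

**Generalization of fairness measures.** Woodworth et al. (2017) and Agarwal et al. (2018) give guarantees that, like (1), depend on the smallest cell. Laakom et al. (2025) derive information-theoretic bounds, and Bastian et al. (2026) derive PAC-Bayesian bounds for two groups. These are upper bounds for gap-type measures. We study the variance penalty and obtain two-sided bounds.

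**Auditing many groups.** Lum et al. (2022) show that the sample between-group variance overstates disparity and apply a classical bias correction. The closest work is Monteiro Paes et al. (2023). They show that order $\sqrt G$ observations are necessary and sufficient to test a fixed model on equally weighted groups, and give upper bounds for other weights. The $\sqrt G$ threshold and the use of reweighted within-group pairs for auditing are theirs. To our knowledge, the optimal estimation error was not known for arbitrary masses or uniformly over a model class.

**Probabilistic methods.** We use the averaging of U-statistics from Hoeffding (1963), as applied to suprema by Clémençon et al. (2008), and sign-flipping arguments in the tradition of Assouad (1983). Comparing independent variables with their rearranged disjoint sum follows Montgomery-Smith (2002). The split of a Rademacher sum into large and small coefficients is from Montgomery-Smith (1990). Matsushima (2018) bounds the complexity of main-effect models. Our interaction term is a weighted version of the matching theorem of Ajtai et al. (1984). We adapt their stopping construction and the smoothing method of Ambrosio et al. (2019) and Bobkov and Ledoux (2021).

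Section 2 defines the problem and the estimators, Section 3 states the main results, and Section 4 examines two special settings. All proofs are in Appendix A.

## 2 Estimation methodology

### 2.1 Fairness objective

We observe $n$ independent copies of $(X,A,Y)$, with features $X\in\mathcal X$, group $A\in\{1,\dots,G\}$, $G\ge2$, and label $Y\in\{0,1\}$. Cell $(g,y)$ has probability $p_{g,y}>0$ and feature distribution $Q_{g,y}$. The family $Q=(Q_{g,y})$ is unrestricted.

Let $\mathcal H$ be a class of predictors $h:\mathcal X\to[0,1]$, with suprema over $\mathcal H$ assumed measurable. The penalty of BKNSW is

$$
\mathcal P(h)=\sum_{y\in\{0,1\}}\operatorname{Var}_g\big(\mu_{g,y}(h)\big),\qquad \mu_{g,y}(h)=\int h\,dQ_{g,y},
$$

where $\operatorname{Var}_g$ weights the groups equally. An estimator $T$ maps the sample to a function on $\mathcal H$. Its error is

$$
\Delta(T)=\sup_{h\in\mathcal H}|T(h)-\mathcal P(h)|.
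$$

We bound $\|\Delta(T)\|_q=(\mathbb E\Delta(T)^q)^{1/q}$ for all integers $q\ge1$. With $q=\lceil\log(1/\delta)\rceil$, Markov's inequality gives $\Delta(T)\le e\|\Delta(T)\|_q$ with probability at least $1-\delta$. The letters $c,C$ denote positive constants, absolute unless indicated, and $|\cdot|_2$ is the Euclidean norm.

### 2.2 Effective observations

Fix a label $y$ and drop it from the notation. Set

$$
\lambda_g=np_{g,y},\qquad \kappa_g=\min\{\lambda_g,\lambda_g^2\}.
$$

Estimating a squared mean requires two observations, and $\kappa_g$ measures how many disjoint pairs the cell supplies.

Starting from zero, lay half-open intervals $I_g$ of length $\kappa_g$ end to end, shortest first. Let $\phi=1/(G\kappa_g)$ on $I_g$ and $\phi=0$ beyond the last interval. Define

$$
w_j=\int_{j-1}^{j}\phi(t)\,dt,\qquad j=1,2,\dots \tag{2}
$$

The sequence $w=w^y$ is nonincreasing, finitely supported, and sums to one. We read $w_j$ as the share of all groups that the $j$th effective observation must represent.

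For a finitely supported sequence $v$ and independent uniform signs $\varepsilon_j$, let

$$
\mathfrak R_q(v)=\sup_{x_1,x_2,\ldots\in\mathcal X}\bigg\|\sup_{h\in\mathcal H\cup\{1\}}\Big|\sum_jv_j\varepsilon_jh(x_j)\Big|\bigg\|_q,
\qquad
\rho_q=\mathfrak R_q(w^0)+\mathfrak R_q(w^1).
$$

### 2.3 Estimators

Let $n_g$ be the cell count and $\widehat\mu_g(h)$ the cell mean. For $n_g\ge2$, let $U_g(h)$ be the average of $h(X_\ell)h(X_{\ell'})$ over pairs of distinct observations in the cell. Each estimator below is a sum over the two labels, and empty averages are zero.

- The *sample penalty* $\widehat{\mathcal P}$ of BKNSW is the variance of $\widehat\mu_g$ over nonempty cells.
- The *corrected penalty* $\check{\mathcal P}$ is the average of $U_g$ minus the squared average of $\widehat\mu_g$, both over cells with $n_g\ge2$.
- The *reweighted penalty* $\widetilde{\mathcal P}$ is $\sum_g\omega_gU_g-\min\{1,\sum_g\omega_g\widehat\mu_g\}^2$, where $k_g=\lceil\lambda_g\rceil$ and

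$$
\omega_g=\frac{t_g}{\pi_g}\Pr\{\mathrm{Bin}(n_g,1/k_g)\ge2\mid n_g\},\quad
t_g=\min\{1/G,\kappa_gw_q\},\quad
\pi_g=\Pr\{\mathrm{Poi}(\lambda_g/k_g)\ge2\}.
$$

Note that $\omega_g=0$ when $n_g<2$. Only the last estimator uses the cell masses and $q$.

## 3 Theoretical properties of the fairness penalty

### 3.1 The minimax error

Call $\mathcal H$ *$\gamma$-anchored* if there are two points with $h(x^+)-h(x^-)\ge\gamma>0$ for every $h\in\mathcal H$. In lending terms, all candidate models rate one very weak application as riskier than one very strong application. A lower bound needs some condition of this kind, since constant predictors have penalty zero.

**Proposition 1.** *Let $n$, $G$, the cell masses, and $q$ be arbitrary.*

*(i) For every class $\mathcal H$, we have $\sup_Q\|\Delta(\widetilde{\mathcal P})\|_q\le C\rho_q$.*

*(ii) If $\mathcal H$ is $\gamma$-anchored, then*

$$
c\gamma^4\rho_q\;\le\;\inf_T\sup_Q\|\Delta(T)\|_q\;\le\;C\rho_q,
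$$

*where $T$ may depend on the masses. Moreover, there are $c_\gamma,\delta_\gamma>0$ such that, for $\delta\le\delta_\gamma$ and $q=\lceil\log(1/\delta)\rceil$, every $T$ satisfies $\sup_Q\Pr\{\Delta(T)\ge c_\gamma\rho_q\}>\delta$.*

Thus the sample size and group composition matter only through the weights (2). For a class that is not anchored, the lower bound applies to each anchored subclass.

### 3.2 Estimation without the cell masses

Define

$$
b=\frac1G\sum_{g,y}\min\Big\{1,\frac1{np_{g,y}}\Big\},\qquad
b'=\frac1G\sum_{g,y}e^{-np_{g,y}/12}\le12b.
$$

**Proposition 2.** *For every class and all cell masses,*

$$
\sup_Q\|\Delta(\widehat{\mathcal P})\|_q\le C(\rho_q+b),\qquad
\sup_Q\|\Delta(\check{\mathcal P})\|_q\le C(\rho_q+b').
$$

*If $\mathcal H$ is $\gamma$-anchored and $np_{\min}\ge1$, then $\sup_Q\|\Delta(\widehat{\mathcal P})\|_q\ge c\gamma^4(\rho_q+b)$. If $np_{\min}\ge8\log G$, then $b'\le C\rho_q$.*

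The proof of (1) in BKNSW works under a condition that implies $np_{\min}\ge8\log G$. Throughout that range, the corrected penalty attains the minimax rate without knowledge of the masses.

For a direct comparison with (1), consider the form of complexity bound on which its proof rests.

**Corollary 1.** *Suppose that $\mathbb E\sup_{h}|\sum_{j\le m}\varepsilon_jh(x_j)|\le K\sqrt m$ for all $m$ and all points, where $K\ge1$. If $np_{\min}\ge1$, then with probability at least $1-\delta$,*

$$
\Delta(\widehat{\mathcal P})\le C\Big[\big(K+\sqrt{\log(1/\delta)}\big)\sqrt{b/G}+b\Big].
$$

Since $b\le2/(np_{\min})$, the first term improves on (1) by a factor of order at least $\sqrt G$. The second is at most of the order of the square of (1). The gain is larger when only a few cells are rare.

### 3.3 Additive networks

Let $\mathcal X=[0,1]^N$ with $N\ge2$. The class in Appendix E of BKNSW consists of the predictors $\sigma\circ s$, where $\sigma$ is the logistic function and

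$$
s(x)=\beta_0+\sum_i\alpha_if_i(x^{(i)})+\sum_{(i,i')\in\mathcal I}\alpha_{ii'}f_{ii'}(x^{(i)},x^{(i')}).
$$

The gates satisfy $\sum|\alpha_i|\le\Lambda_1$ and $\sum|\alpha_{ii'}|\le\Lambda_2$. Main effects are bounded by $B_1$ and $L_1$-Lipschitz. Interactions are bounded by $B_2$ and $L_2$-Lipschitz. These six bounds are positive, $\beta_0\in\mathbb R$ is free, and $\mathcal I$ is any set of candidate pairs.

Put $\iota=\mathbf 1\{\mathcal I\ne\emptyset\}$, $B=\Lambda_1B_1+\iota\Lambda_2B_2$, $J=\max\{q,\lfloor\log_2N\rfloor\}$, and

$$
\Phi_m(v)=\sum_{j\le m}v_j+\Big(m\sum_{j>m}v_j^2\Big)^{1/2}.
$$

**Proposition 3.** *For this class and every nonincreasing $v\ge0$,*

$$
\mathfrak R_q(v)\le C\bigg[(1+B)\Phi_J(v)+\Lambda_1L_1\Big(\sum_{j>J}v_j^2\Big)^{1/2}+\iota\Lambda_2L_2\Big(\sum_{j>J}v_j^2\log j\Big)^{1/2}\bigg]. \tag{3}
$$

*Up to constants depending only on the six bounds, for all $n,G,N,q$ and all cell masses,*

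$$
\inf_T\sup_Q\|\Delta(T)\|_q\;\asymp\;\Psi:=\sum_y\bigg[\sum_{j\le J}w_j^y+\Big(\sum_{j>J}(w_j^y)^2(J+\iota\log j)\Big)^{1/2}\bigg].
$$

*For small enough $\delta$ and $q=\lceil\log(1/\delta)\rceil$, the minimax error at confidence $1-\delta$ also has order $\Psi$. If $np_{\min}\ge1$, then $\sup_Q\|\Delta(\widehat{\mathcal P})\|_q\asymp\Psi+b$.*

The first sum in $\Psi$ is the share of groups that are too rare to be measured. The second is the sampling error from the remaining groups.

## 4 Additional analysis

### 4.1 Equal cell masses

If $p_{g,y}=1/(2G)$, the intervals have total length $m=\min\{n/2,n^2/(4G)\}$, and

$$
\Psi\asymp\min\bigg\{1,\sqrt{\frac{J+\iota\log(2+m)}{m}}\bigg\}.
$$

Table 1 compares the results for main-effect models.

| | Uniform error | Sample size sufficient for error $u$ |
|---|---|---|
| Bound (1) | $\sqrt{G(J+\log G)/n}$ | $G(J+\log G)/u^2$ |
| Sample penalty (exact for $n\ge2G$) | $\sqrt{J/n}+G/n$ | $J/u^2+G/u$ |
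| Minimax (exact) | $\sqrt{J/n}+\sqrt{JG}/n$ | $J/u^2+\sqrt{JG}/u$ |

Table 1: Orders of magnitude with equal masses and $J\asymp\log(N/\delta)$. Errors are capped at one.

With interactions and fixed $G$, $N$, and small $\delta$, the minimax error is $\sqrt{\log n/n}$. The $n^{-1/2}$ rate of BKNSW therefore fails for the full Lipschitz class. The affected step is the last one in their Lemma 3, which treats bivariate Lipschitz functions like univariate ones. This objection need not apply to smaller classes, such as networks of fixed size. Corollary 1 covers any class for which their complexity bound holds.

### 4.2 Models near parity

Penalized training favors models with a small penalty, and for these the error is smaller still.

**Proposition 4.** *Suppose $np_{\min}\ge1$ and $\mathfrak R_1(v)\le K|v|_2$ whenever $v$ has at most $n$ nonzero entries. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

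$$
\Big|\sqrt{\widehat{\mathcal P}(h)}-\sqrt{\mathcal P(h)}\Big|\le\eta,\qquad
\eta^2=C\Big(b+\frac{K^2+\log(1/\delta)}{Gnp_{\min}}\Big).
$$

*In particular, $\mathcal P(h)\le2\widehat{\mathcal P}(h)+2\eta^2$.*

By (3), the additive class has $K^2=O(\log N+\iota\log n)$. For two groups the proposition is elementary, but the change of scale matters. BKNSW report a training penalty as low as $0.00025$, with a smallest cell of $23{,}291$ applications. Ignoring constants and complexity, (1) has scale $0.0066$, whereas $\eta^2$ has scale $0.00004$.

## 5 Conclusions

The reliability of the equalized-odds penalty is determined by the whole distribution of cell sizes, through the weights (2). The sample penalty loses an additive term $b$ relative to the optimum. A simple correction removes that loss when all expected cell sizes are at least $8\log G$. For smaller cells our optimal estimator uses the cell masses, and we have not determined the rate when these are unknown.

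## Appendix A: Omitted proofs

For a random function $F$ on a class, write $[\![F]\!]_q=\|\sup_h|F(h)|\|_q$. We use the following standard results.

- **Symmetrization** (Ledoux and Talagrand, 1991, Chapter 6). For independent bounded $\xi_j$, $[\![\sum(\xi_j-\mathbb E\xi_j)]\!]_q\le2[\![\sum\varepsilon_j\xi_j]\!]_q$.
- **Contraction** (ibid., Theorem 4.12). If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then $[\![\sum v_j\varepsilon_j\psi(u_j)]\!]_q\le2L[\![\sum v_j\varepsilon_ju_j]\!]_q$ for deterministic bounded functions $u_j$.
- **Khintchine–Kahane** (de la Peña and Giné, 1999, Chapter 1). For such $u_j$, $[\![\sum\varepsilon_ju_j]\!]_{2q}\le C[\![\sum\varepsilon_ju_j]\!]_q$, with $C$ independent of $q$.
- **Bounded differences** (McDiarmid, 1989). If changing the $j$th independent input changes $Z$ by at most $c_j$, then $\|Z-\mathbb EZ\|_q\le C(q\sum c_j^2)^{1/2}$.
- **Paley–Zygmund.** For $Z\ge0$ and $0<t<1$, $\Pr\{Z\ge t\mathbb EZ\}\ge(1-t)^2(\mathbb EZ)^2/\mathbb EZ^2$. In particular,

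$$
\Pr\Big\{\sum v_j\varepsilon_j\ge|v|_2/\sqrt2\Big\}\ge1/24. \tag{4}
$$

The map $v\mapsto[\![\sum v_j\varepsilon_ju_j]\!]_q$ is convex and invariant under sign changes, so it is nondecreasing in each $|v_j|$. Hence $\mathfrak R_q$ is a monotone, permutation-invariant norm. Taking $h=1$ and using that $q$ signs are all positive with probability $2^{-q}$, we get

$$
\sum_{j\le q}w_j\le2\mathfrak R_q(w). \tag{5}
$$

We also use that $\phi\le w_j$ on $(j,\infty)$. Thus every cell on which $\phi>w_j$ has $I_g\subset(0,j]$.

**Lemma 1.** *For probability measures $\nu_j,\nu_j'$ on $\mathcal X$, we have $[\![\sum v_j\varepsilon_j\nu_j(h)\nu_j'(h)]\!]_q\le12\mathfrak R_q(v)$.*

*Proof.* Jensen's inequality gives $[\![\sum v_j\varepsilon_j\nu_j(h)]\!]_q\le\mathfrak R_q(v)$ for any probability measures. Write $uu'=2(\frac{u+u'}2)^2-\frac12u^2-\frac12u'^2$ and apply contraction to each square, with $L=2$. □

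### A.1 Proof of Proposition 1(i)

The case $n=1$ is trivial, since then $w_1=1$ and $\widetilde{\mathcal P}=0$. Let $n\ge2$ and fix a label. Replacing the weights $1/G$ by $t_g$ changes an average of numbers in $[0,1]$ by at most

$$
\sum_g(1/G-t_g)=\int(\phi-w_q)_+\le\sum_{j\le q}w_j.
$$

By (5), it suffices to bound $\sum_g(\omega_gU_g-t_g\mu_g^2)$ and $\sum_g(\omega_g\widehat\mu_g-t_g\mu_g)$. We treat the first. For the second, delete the factor $h(X_s')$ below.

*Step 1: subcells.* Assign each observation in cell $g$ independently and uniformly to one of $k_g$ subcells. Let $\zeta_s$ indicate that subcell $s$ receives at least two observations. In that case, choose an ordered pair $(X_s,X_s')$ of distinct observations uniformly from it. Set

$$
a_s=\frac{t_g}{k_g\pi_g},\qquad \xi_s=a_s\zeta_sh(X_s)h(X_s'),\qquad m_s=\frac{t_g\mu_g^2}{k_g}.
$$

Given the sample, $\sum_s\xi_s$ has mean $\sum_g\omega_gU_g$. By Jensen's inequality it suffices to bound $[\![\sum_s(\xi_s-m_s)]\!]_q$.

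*Step 2: independent counts.* Every subcell has probability at most $1/n\le1/2$. Merging greedily, partition the subcells into at most three bundles, each of probability at most $1/2$. For a bundle of probability $u$, Stirling's formula gives

$$
\frac{\Pr\{\mathrm{Bin}(n,u)=k\}}{\Pr\{\mathrm{Poi}(nu)=k\}}=\frac{\Pr\{\mathrm{Poi}(n(1-u))=n-k\}}{\Pr\{\mathrm{Poi}(n)=n\}}\le C.
$$

At the cost of a constant factor, we may therefore treat one bundle and give its subcells independent $\mathrm{Poi}(\lambda_g/k_g)$ counts. The $\xi_s$ are then independent with means $m_s$. Symmetrization and Lemma 1 give the bound $24\|\mathfrak R_q((a_s\zeta_s)_s)\|_q$.

Let $\ell=\lambda_g/k_g\le1$. Then $\ell^2/(2e)\le\pi_g\le\ell^2/2$ and $\ell^2\le\kappa_g/k_g\le2\ell^2$. Hence $\kappa_g/(4e)\le k_g\pi_g\le\kappa_g$, and

$$
a_s\zeta_s\le4eW_s,\qquad W_s:=\zeta_s\min\{1/(G\kappa_g),w_q\}.
$$

*Step 3: rearrangement.* For $j\ge0$, let $M_j$ count the entries of $W$ that exceed $w_{j+1}$. If $j<q$, then $M_j=0$. If $j\ge q$, only cells with $I_g\subset(0,j+1]$ contribute. So $M_j$ is a sum of independent indicators with mean at most $j+1\le2j$, and

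$$
\Pr\{M_j>uj\}\le e^{2(e-1)j-uj}\le e^{-(u-4)j}.
$$

Let $D$ be the least positive integer with $M_j\le Dj$ for all $j$. For integers $u\ge5$, a union bound gives $\Pr\{D>u\}\le2e^{-(u-4)q}$. Thus $\|D\|_q\le C$.

The decreasing rearrangement of $W$ satisfies $W^*_{Dj+1}\le w_{j+1}$ for all $j\ge0$. Splitting its indices by residue modulo $D$ writes $W$ as a sum of $D$ vectors, each dominated by a permutation of $w$. Hence $\mathfrak R_q(W)\le D\mathfrak R_q(w)$, which completes the proof. □

### A.2 Proof of Proposition 1(ii)

Choose the label with the larger value of $\mathfrak R:=\mathfrak R_q(w)$, and hold the other label's distributions fixed. We construct a random $Q$, a sample drawn from it, and a random $Q'$ such that $(Q,\text{sample})$ and $(Q',\text{sample})$ have the same law. The variable $Z=\sup_h|\mathcal P_Q(h)-\mathcal P_{Q'}(h)|$ will satisfy

$$
\|Z\|_q\ge c\gamma^4\mathfrak R,\qquad\|Z\|_{2q}\le C\mathfrak R. \tag{6}
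$$

*Step 1: (6) suffices.* For any $T$, the errors under $Q$ and $Q'$ have the same law and sum to at least $Z$. This gives the moment bound.

Paley–Zygmund applied to $Z^q$ also gives $\sup_Q\Pr\{\Delta(T)\ge c\gamma^4\rho_q\}\ge e^{-C_\gamma q}$ for every $q$. For $\delta\le e^{-2C_\gamma}$, apply this at order $\lfloor\log(1/\delta)/(2C_\gamma)\rfloor$. The probability is then at least $\sqrt\delta>\delta$. By Khintchine–Kahane, raising the order to $\lceil\log(1/\delta)\rceil$ changes $\rho$ by a factor depending only on $\gamma$.

*Step 2: choice of points.* Given points $x_j$, write

$$
d_j(h)=h(x_j)-h(x^-),\qquad \Gamma(h)=h(x^+)-h(x^-),\qquad z_j^+=x_j,\qquad z_j^-=x^-.
$$

Points that attain half the supremum defining $\mathfrak R$ satisfy $\mathfrak R/2\le[\![\sum w_j\varepsilon_jd_j]\!]_q+\|\sum w_j\varepsilon_j\|_q$. If the last term exceeds $\mathfrak R/4$, replace every $x_j$ by $x^+$. In either case, $[\![\sum w_j\varepsilon_jd_j]\!]_q\ge\gamma\mathfrak R/4$.

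Among indices with $w_j>0$, call $j$ *crowded* if $(j-1,j]$ contains at least four of the intervals $I_g$. For $S$ equal to either the crowded or the uncrowded indices, the sum restricted to $S$ has norm at least $\gamma\mathfrak R/8$.

Suppose $E\subset S$ is random, independent of the signs, and contains each $j\in S$ with probability at least $1/2$. If $|v_j|\ge w_j/9$ on $S$, then Jensen's inequality and monotonicity give

$$
\Big[\!\!\Big[\sum_{j\in E}v_j\varepsilon_jd_j\Big]\!\!\Big]_q\ge c\gamma\mathfrak R. \tag{7}
$$

In both cases below, each $Q_g$ is a mixture of point masses with deterministic mixture weights. We draw the cell and mixture component of every observation independently of all signs.

*Step 3: crowded indices.* Suppose $(j-1,j]$ contains $r_j\ge4$ intervals, so that $r_j\le Gw_j\le r_j+2$. Arrange the $2\lfloor r_j/4\rfloor$ shortest into pairs. These groups satisfy $\sum\lambda_g^2=\sum\kappa_g\le1/2$. Also, $v_j:=\lfloor r_j/4\rfloor/G$ lies in $[w_j/9,w_j]$.

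For each pair $(g,g')$ attached to $j$, draw an independent sign $\tau_g$ and set $\tau_{g'}=-\tau_g$. For both members use the rule

$$
Q_g=\tfrac12\delta_{x^{\tau_g}}+\tfrac12\delta_{z_j^{\tau_g\varepsilon_j}}.
$$

Unpaired groups receive $\delta_{x^-}$. A paired group has mean $c_j(h)+\tau_g(\Gamma+\varepsilon_jd_j)/4$, with $c_j$ nonrandom. The sum of the means in each pair is therefore nonrandom, and

$$
\mathcal P_Q=\text{a nonrandom function}+\frac\Gamma4\sum_{j\in S}v_j\varepsilon_jd_j.
$$

Let $E$ consist of those $j$ for which every attached pair has at most one observation in total. Then

$$
\Pr\{j\notin E\}\le\sum_{\text{pairs}}(\lambda_g+\lambda_{g'})^2/2\le1/2.
$$

To obtain $Q'$, flip $\varepsilon_j$ for each $j\in E$. Also flip the $\tau$ signs in each attached pair whose observation came from the second component. These flips leave the sample unchanged. Given the cells and components, they also preserve the uniform law of the signs.

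Now $Z=\frac12\sup_h|\Gamma\sum_{j\in E}v_j\varepsilon_jd_j|$. The first bound in (6) follows from (7). The second follows from $v_j\le w_j$ and Khintchine–Kahane.

*Step 4: uncrowded indices.* At most five intervals meet $(j-1,j]$. Choose $g(j)$ such that

$$
v_j:=\int_{I_{g(j)}\cap(j-1,j]}\phi\in[w_j/5,w_j].
$$

Then $\sum_{j:g(j)=g}Gv_j\le1$ and $\lambda_{g(j)}Gv_j\le1$. Let $\nu_g$ place mass $Gv_j$ at $z_j^{\varepsilon_j}$ for each $j$ with $g(j)=g$, and its remaining mass at $x^-$.

Fix deterministic signs $\tau_g$ whose average satisfies $|\bar\tau|\le1/3$. For $\vartheta\le1/2$, set

$$
Q_g=(1-\vartheta)\delta_{x^{\tau_g}}+\vartheta\nu_g.
$$

Let $E$ consist of those $j$ whose component is never drawn, so that $\Pr\{j\notin E\}\le\vartheta$. Obtain $Q'$ by flipping $\varepsilon_j$ on $E$. Again the sample and the law of the signs are unchanged.

Let $\nu_g^0$ be the average of $\nu_g$ and its flipped version, and let $\bar\nu^0=G^{-1}\sum_g\nu_g^0$. The identity $\operatorname{Var}(u+u')-\operatorname{Var}(u-u')=4\operatorname{Cov}(u,u')$ gives

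$$
\mathcal P_Q-\mathcal P_{Q'}=\vartheta(1-\vartheta)\Gamma\sum_{j\in E}(\tau_{g(j)}-\bar\tau)v_j\varepsilon_jd_j+2\vartheta^2\sum_{j\in E}v_j\varepsilon_jd_j\big(\nu^0_{g(j)}(h)-\bar\nu^0(h)\big).
$$

Since $|\tau_g-\bar\tau|\ge2/3$, (7) shows that the first term has norm at least $c\vartheta\gamma^2\mathfrak R$. The measures $\nu_g^0$ do not depend on the signs in $E$. Conditioning on $E$ and the other signs, four applications of Lemma 1 bound the norm of the second term by $96\vartheta^2\mathfrak R$.

Taking $\vartheta$ to be a small multiple of $\gamma^2$ proves the first bound in (6). At order $2q$, both terms have norm at most $C\mathfrak R_{2q}(w)\le C\mathfrak R$, which proves the second. □

### A.3 Proof of Proposition 2

Fix a label. Call a cell *good* if $\lambda_g\ge8$ and $n_g\ge\lambda_g/2$. Let $F$ be the fraction of cells that are not good.

*Step 1: few cells fail.* We claim that

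$$
\|F\|_q\le C\Big(b'+\sum_{j\le q}w_j\Big). \tag{8}
$$

This is trivial if $w_q=0$. Otherwise set $\lambda_*=\max\{8,1/(Gw_q)\}$. Cells with $\lambda_g<8$ contribute at most $eb'$. Cells with $8\le\lambda_g<\lambda_*$ have $I_g\subset(0,q]$ and contribute at most $\sum_{j\le q}w_j$.

Let $V$ count the failures among the other cells. By the Chernoff bound for their total count, all cells in a given set $S$ fail with probability at most $\exp(-\sum_{g\in S}\lambda_g/8)$. With $t=\lambda_*/24$, expanding the product gives

$$
\mathbb Ee^{tV}=\mathbb E\prod_{\lambda_g\ge\lambda_*}\big(1+(e^t-1)\mathbf 1\{g\text{ fails}\}\big)\le\prod_g(1+e^{-\lambda_g/12})\le e^{Gb'}.
$$

Thus $\|V\|_q\le C(Gb'+q)/\lambda_*\le CG(b'+qw_q)$, which proves (8).

*Step 2: good cells.* Condition on the counts, and let $k=\lfloor\lambda_g/4\rfloor$ in a good cell. Then $U_g$ is the average, over orderings of the cell, of $k^{-1}\sum_{i\le k}h(X_{2i-1})h(X_{2i})$. Jensen's inequality, symmetrization, and Lemma 1 give

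$$
\Big[\!\!\Big[G^{-1}\sum_{\text{good}}(U_g-\mu_g^2)\Big]\!\!\Big]_q\le24\mathfrak R_q(v),
$$

where each good cell contributes to $v$ exactly $k$ entries equal to $1/(Gk)\le8/(G\lambda_g)$. The interval $I_g$ contains at least $\lambda_g-2\ge k$ intervals $(j-1,j]$, each with $w_j=1/(G\lambda_g)$. Hence $\mathfrak R_q(v)\le8\mathfrak R_q(w)$. The same argument applies to $\widehat\mu_g-\mu_g$.

For numbers in $[0,1]$, the average over any set containing the good cells differs from $G^{-1}\sum_{\text{good}}$ by at most $F$. Together with (5) and (8), this proves the bound for $\check{\mathcal P}$. The bound for $\widehat{\mathcal P}$ follows because $|\widehat\mu_g^2-U_g|\le1/n_g\le2/\lambda_g$ on good cells.

*Step 3: the term $b'$.* If every $\lambda_g\ge8\log G$, then $e^{-\lambda_g/12}\le G^{-1/2}e^{-\lambda_g/48}\le C(G\lambda_g)^{-1/2}$. By Cauchy–Schwarz, this label's part of $b'$ is at most $C(G^{-2}\sum_g1/\lambda_g)^{1/2}$. Since $\lambda_g-2\ge\lambda_g/2$, this is at most $C|w|_2$, and $|w|_2\le C\mathfrak R_q(w)$ by (4).

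*Step 4: the lower bound.* Let every $Q_{g,y}$ be uniform on $\{x^+,x^-\}$, so that $\mathcal P=0$. Fix $h$ and a label. Given counts with $G'\ge2$ nonempty cells, that label's sample penalty has expectation

$$
\frac{G'-1}{G'^2}\sum_{n_g\ge1}\frac{\Gamma(h)^2}{4n_g}\ge\frac{\gamma^2}{8G}\sum_{n_g\ge1}\frac1{n_g}.
$$

If $np_{\min}\ge1$, then with probability at least $1-2/e-1/8>0$, cell $g$ and a specified other cell are nonempty and $n_g\le8\lambda_g$. Hence $\mathbb E\widehat{\mathcal P}(h)\ge c\gamma^2b$. Combining this with Proposition 1(ii) finishes the proof. □

*Proof of Corollary 1.* Given $v$ and points $x_j$, repeat $x_j$ exactly $m_j=\lceil tv_j^2\rceil$ times. The signs of these copies have a symmetric sum whose mean absolute value is at least $c\sqrt{m_j}$, by (4). Jensen's inequality gives $c\sqrt t\,\mathfrak R_1(v)\le(K+1)(\sum m_j)^{1/2}$.

Letting $t\to\infty$ and applying bounded differences yields $\mathfrak R_q(v)\le C(K+\sqrt q)|v|_2$. Finally, $|w|_2^2\le\int\phi^2\le b/G$ when $np_{\min}\ge1$. Now apply Proposition 2. □

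### A.4 Proof of Proposition 3

*Step 1: removing the link and the intercept.* Write $u=s-\beta_0$, so that $|u|\le B$. For $|\beta_0|\le B$, apply contraction to $\sigma-1/2$.

For $\beta_0<-B$, write $\sigma(s)=\psi(te^{u-B})$, where $\psi(z)=z/(1+z)$ and $t=e^{\beta_0+B}\le1$. Apply contraction to $\psi$, drop the common factor $t$, and apply contraction to $e^{u-B}-e^{-B}$. Both maps are 1-Lipschitz on the relevant ranges. For $\beta_0>B$, use $\sigma(s)=1-\sigma(-s)$.

Since $\|\sum v_j\varepsilon_j\|_q\le C\Phi_J(v)$, the complexity at given points is at most

$$
C\Big[(1+B)\Phi_J(v)+\Lambda_1\big\|\max_iZ_i\big\|_J+\iota\Lambda_2\big\|\max_{\mathcal I}Z_{ii'}\big\|_J\Big].
$$

Here each $Z$ is $\sup_f|\sum_{j>J}v_j\varepsilon_jf(z_j)|$ for one component, and $z_j$ denotes the relevant coordinates of $x_j$.

Let $v'=(v_j)_{j>J}$. Each maximum costs a factor of at most $N^{2/J}\le16$. Bounded differences gives $\|Z_i\|_J\le\mathbb EZ_i+CB_1\sqrt J|v'|_2$, and likewise for $Z_{ii'}$ with $B_2$.

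*Step 2: single components.* The representation $f(z)=f(0)+\int_0^1f'(t)\mathbf 1\{t<z\}\,dt$ gives $\mathbb EZ_i\le(B_1+L_1)|v'|_2$.

For an interaction, extend $f$ to $\mathbb R^2$ by composing with the projection onto the square. On the unit disk $D_j$ centered at $z_j$, define

$$
V_j(z)=\frac{z-z_j}{2\pi}\Big(\max\{1/j,|z-z_j|\}^{-2}-1\Big),
$$

and set $V_j=0$ elsewhere. Its divergence is the uniform density on the disk of radius $1/j$ around $z_j$ minus the uniform density on $D_j$. Also $\int|V_j|^2\le C\log j$ for $j\ge2$. Integration by parts gives

$$
\Big|f(z_j)-\frac1\pi\int_{D_j}f+\int\nabla f\cdot V_j\Big|\le\frac{L_2}{j}.
$$

All the disks lie in $[-1,2]^2$. By Cauchy–Schwarz,

$$
Z_{ii'}\le CB_2\Big\|\sum_{j>J}v_j\varepsilon_j\mathbf 1_{D_j}\Big\|_{L^2(\mathbb R^2)}+CL_2\Big\|\sum_{j>J}v_j\varepsilon_jV_j\Big\|_{L^2(\mathbb R^2)}+CL_2|v'|_2.
$$

Orthogonality of the signs yields $\mathbb EZ_{ii'}\le CB_2|v'|_2+CL_2(\sum_{j>J}v_j^2\log j)^{1/2}$. This proves (3).

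The upper bounds now follow from Propositions 1 and 2. By the same propositions, the lower bounds follow once we find anchored subclasses whose complexities dominate the terms of $\Psi$.

*Step 3: lower bound for main effects.* Take $h_i(x)=\sigma(ax^{(i)})$ for $i\le N$, with $a=\Lambda_1\min\{B_1,L_1\}$. This subclass is anchored at the all-ones and all-zeros vectors, with $\gamma=\sigma(a)-1/2$.

For $1\le r\le m$, let $S_r=\sum_{j\equiv r\ (\mathrm{mod}\ m)}w_j\varepsilon_j$, with standard deviation $s_r$. Since $w$ is nonincreasing, $s_r\ge w_r$ and $s_r^2\ge m^{-1}\sum_{j>m}w_j^2$. Hence $\sum_rs_r\ge\Phi_m(w)/2$.

With $m=q$, (4) shows that $S_r\ge s_r/\sqrt2$ for all $r$ with probability at least $24^{-q}$. Taking $h=1$ gives $\mathfrak R_q(w)\ge c\Phi_q(w)$.

With $m=\lfloor\log_2N\rfloor$, choose $m$ points in $\{0,1\}^N$ on which the coordinates realize all $2^m$ patterns. Use the $r$th point for every $j\equiv r$. Then

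$$
\mathbb E\max_i\sum_jw_j\varepsilon_jh_i(x_j)=\gamma\sum_r\mathbb E(S_r)_+\ge c\gamma\Phi_m(w).
$$

This subclass therefore has $\mathfrak R_q(w)\ge c\gamma\Phi_J(w)$.

*Step 4: lower bound for interactions.* Let $z=(z^{(1)},z^{(2)})$ be a pair of coordinates in $\mathcal I$. Let $\mathsf T_0\subset[0,1]^2$ be the equilateral triangle with base $[0,1]\times\{0\}$. Consider

$$
h=\tfrac12+a\big(z^{(1)}+f(z)\big),
$$

where $f$ is 1-Lipschitz on $\mathbb R^2$ and vanishes outside $\mathsf T_0$. For small $a$ depending on $\Lambda_2,B_2,L_2$, the logit of $h$ is an admissible interaction term. This subclass is $a$-anchored at $z=(1,1)$ and $z=(0,0)$.

Repeatedly trisect sides, so that level $k$ consists of $9^k$ equilateral triangles of side $3^{-k}$. The nine children of a level-$k$ triangle $\mathsf T$ have exactly one vertex in its interior. Let $\varphi_{\mathsf T}$ be affine on each child, equal to $3^{-k}$ at that vertex, and zero at the other vertices and outside $\mathsf T$. Its mean over $\mathsf T$ is $\frac29\,3^{-k}$. Its gradient has mean zero over $\mathsf T$ and squared length at most $12$.

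For each $l\ge1$, place the points with indices $9^l<j\le2\cdot9^l$ at the centroids of the level-$l$ triangles. Give them weight $v_j=u_l:=w_{2\cdot9^l}$, and set all other $v_j$ to zero. Then $v\le w$. Put

$$
Z_{\mathsf T}=\sum_jv_j\varepsilon_j\varphi_{\mathsf T}(z_j),\qquad H_k=\sum_{l>k}9^lu_l^2,\qquad H=\sum_{k\ge0}H_k=\sum_{l\ge1}l\,9^lu_l^2.
$$

For $l>k$, the function $\varphi_{\mathsf T}$ is affine on each level-$l$ triangle. Its average over the $9^{l-k}$ centroids in $\mathsf T$ therefore equals its mean over $\mathsf T$. It follows that $\operatorname{Var}Z_{\mathsf T}\ge(2/9)^2\,81^{-k}H_k$. By (4) and symmetry,

$$
\Pr\{|Z_{\mathsf T}|\ge9^{-k}\sqrt{H_k}/7\}\ge1/12. \tag{9}
$$

Suppose $H>0$, and let $c_k=\sqrt{H_k/H}$ and $f_0=0$. Call a level-$k$ triangle *active* if $|\nabla f_k|\le17$ on it, and set

$$
f_{k+1}=f_k+c_k\sum_{\mathsf T\text{ active}}\operatorname{sign}(Z_{\mathsf T})\varphi_{\mathsf T}.
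$$

Only finitely many $c_k$ are nonzero. The final function $f$ has Lipschitz constant at most $17+\sqrt{12}\le21$.

For every realization of the signs, $\nabla f_k$ is constant on each level-$k$ triangle, while the next increment of the gradient has mean zero there. The average of $|\nabla f_k|^2$ over $\mathsf T_0$ is thus at most $12\sum c_k^2=12$. So at most a fraction $12/17^2<1/24$ of the triangles at any level are inactive. By (9),

$$
\mathbb E\sum_jv_j\varepsilon_jf(z_j)=\sum_kc_k\,\mathbb E\sum_{\mathsf T\text{ active}}|Z_{\mathsf T}|\ge\Big(\frac1{12}-\frac1{24}\Big)\sum_k\frac{c_k\sqrt{H_k}}7=\frac{\sqrt H}{168}.
$$

The fixed part $\frac12+az^{(1)}$ of $h$ contributes mean zero. Using $f/21$, this subclass has $\mathfrak R_q(w)\ge ca\sqrt H$, which also holds if $H=0$.

Grouping indices into the ranges $2\cdot9^l\le j<2\cdot9^{l+1}$ gives $\sum_{j\ge18}w_j^2\log j\le CH$. The terms with $j<18$ total at most $C\Phi_J(w)^2$. Steps 3 and 4 therefore account for every term of $\Psi$. □

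### A.5 Proof of Proposition 4

Fix a label, and use the good cells and the fraction $F$ from A.3. Let $\mu_g'=\widehat\mu_g$ on good cells and $\mu_g'=\mu_g$ elsewhere. This label's sample penalty $\widehat{\mathcal P}_y$ differs from $\operatorname{Var}_g\mu_g'$ by at most $CF$. Since standard deviation is a seminorm,

$$
\sup_h\Big(\sqrt{\widehat{\mathcal P}_y}-\sqrt{\mathcal P_y}\Big)^2\le CF+\frac2G\sum_rZ_r^2,\qquad Z_r^2=\sup_h\sum_{g\in\mathcal G_r}(\widehat\mu_g-\mu_g)^2.
$$

Here $\mathcal G_r$ consists of the $G_r$ good cells with $2^r\le\lambda_g<2^{r+1}$. By (8) and $w_1\le1/(Gnp_{\min})$, we have $\|F\|_q\le C(b+q/(Gnp_{\min}))$.

Condition on the counts. The unit sphere of $\mathbb R^{G_r}$ has a $1/2$-net of size at most $5^{G_r}$. Over that net,

$$
Z_r\le2\max_u\sup_h\Big|\sum_gu_g(\widehat\mu_g-\mu_g)\Big|.
$$

For each $u$, we have $\sum_gu_g^2/n_g\le2^{1-r}$. By symmetrization, the inner supremum has mean at most $CK2^{-r/2}$. Bounded differences at moment order $2q+G_r$ then gives

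$$
\|Z_r^2\|_q\le C2^{-r}(K^2+q+G_r).
$$

Sum over $r$ with $2^{r+1}>np_{\min}$, and combine the two labels by the Euclidean triangle inequality. This yields

$$
\Big\|\sup_h\big(\sqrt{\widehat{\mathcal P}}-\sqrt{\mathcal P}\big)^2\Big\|_q\le C\Big(b+\frac{K^2+q}{Gnp_{\min}}\Big).
$$

The hypothesis forces $K\ge1$, so Markov's inequality with $q=\lceil\log(1/\delta)\rceil$ completes the proof. □
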